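# How far ear decompositions of positive bases can be simplified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Up to structural equivalence, every positive basis of $\mathbb R^n$ of size $n+s$ has an *ear form* $[\mathbf I_n\ \mathbf N]$, where $\mathbf N$ is a negative row echelon matrix. We study how simple the best ear form can be. We show that $\mathbf N$ can always be chosen with at most $(n-s)(s-1)/2$ positive entries, and that this bound is optimal whenever $n$ and $s$ are odd. We then show that a recently proposed characterization of positive bases by critical blocks is sufficient but not necessary. Choosing the ear form suitably repairs it for all positive bases of $\mathbb R^n$ exactly when $n\le 11$. For $n\ge16$, this repairs it for all positive bases of size $n+s$ exactly when $s\le3$ or $s\ge n-5$. Deciding whether a suitable ear form exists is NP-complete, even for network matrices.

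**Keywords** Positive bases; Ear decomposition; Critical vectors; Gale diagrams; Strongly connected digraphs.

**2020 Mathematics Subject Classification** 05C20; 15A21; 52B35; 68Q17.

## 1 Introduction

A change of coordinates turns any linear basis into the identity matrix. Positive bases, the minimal families that generate $\mathbb R^n$ by nonnegative combinations, have no such single model. Their size can be $n+s$ for any $s$ between $1$ and $n$ [2], and their use in direct-search optimization [6] has motivated a search for explicit descriptions. Classical ones include the partitions of Reay [8], the diagrams of Shephard [10] and the critical vectors of Romanowicz [9].

Pursuing an analogy with digraphs noted by Marcus [7], Cornaz, Kerleau and Royer [1] gave a matrix version of the ear decomposition. It brings every positive basis to a form $[\mathbf I_n\ \mathbf N]$, where $\mathbf N$ consists of a staircase of entries $-1$ with blocks $\mathbf X_1,\dots,\mathbf X_{s-1}$ to its right. They considered two ways of describing these blocks.

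- *Signs.* For the sizes $n+1$, $n+2$, $2n-1$ and $2n$, the blocks can be made non-positive. An example in $\mathbb R^5$ shows that this is not always possible.
- *Criticality.* Theorem 5.2 of [1] states that $[\mathbf I_n\ \mathbf N]$ is a positive basis if and only if each block, taken separately, is a critical matrix.

In this paper, we establish the limits of both descriptions. A positive basis usually has many ear forms, and our lower bounds apply to all of them.

Regarding signs, we prove that $(n-s)(s-1)/2$ positive entries always suffice. For odd $n$ and $s$, we construct positive bases that need this many even if the staircase is abandoned. The worst case in odd dimension $n$ is thus exactly $\lfloor (n-1)^2/8\rfloor$, whereas direct sums of the example in [1] only force a linear number.

Regarding criticality, we show that the "only if" part of [1, Theorem 5.2] fails in dimension $5$. One may still hope that every positive basis has *some* ear form with critical blocks. This is true up to dimension $11$ and false from dimension $12$ on. For $n\ge 16$, it is true precisely for sizes at most $n+3$ or at least $2n-5$. The existence of such a form is NP-complete, even for digraphs. The classifications of sizes $n+2$ and $2n-1$ in [1], the second of which is used in [12], are unaffected, since their proofs only need one form with critical blocks.

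We rely on three known tools: Shephard's diagrams [10], pulling triangulations [11] and the moment curve [4]. We are not aware of earlier work on the bounds and thresholds above.

Section 2 translates ear forms into the language of polytopes. Section 3 deals with positive entries and Section 4 with critical blocks. Section 5 is devoted to digraphs.

**Notations** Matrices and vectors are written in bold, and $\mathbf d_e$ is column $e$ of $\mathbf D$. The set of nonnegative combinations of the columns of $\mathbf D$ is $\operatorname{pspan}(\mathbf D)$. We write $\mathbf I_n$ for the identity matrix, $\mathbf 1$ for an all-ones vector, and $\operatorname{conv}$ for the convex hull. A circuit of a digraph is a directed cycle with no repeated vertex.

## 2 Ear forms and diagrams

This section recalls the decomposition of [1], then describes all such decompositions of a given positive basis in terms of a single polytope.

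### 2.1 Ear forms of positive bases

A matrix $\mathbf D\in\mathbb R^{n\times(n+s)}$ is a *positive spanning set* (PSS) if $\operatorname{pspan}(\mathbf D)=\mathbb R^n$. It is a *positive basis* if, in addition, deleting any column destroys this property. Two matrices are *structurally equivalent*, written $\mathbf D\equiv\mathbf D'$, if they differ by an invertible linear map, a permutation of the columns and a positive rescaling of the columns.

**Definition 2.1 (Certificate).** A *certificate* for column $e$ of a PSS $\mathbf D$ is a vector $\mathbf y$ such that $\mathbf y^\top\mathbf d_e>0$ and $\mathbf y^\top\mathbf d_k\le0$ for all $k\ne e$.

By Farkas' lemma, a column has a certificate exactly when the remaining columns do not form a PSS. Hence a PSS is a positive basis if and only if every column has a certificate.

**Definition 2.2 (Ear form).** A matrix $\mathbf N\in\mathbb R^{n\times s}$ is a *negative row echelon matrix* (NEM) if its rows split into nonempty consecutive groups $\mathcal R_1,\dots,\mathcal R_s$ such that the rows in $\mathcal R_i$ form a matrix
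$$[\,\mathbf 0\quad -\mathbf 1\quad \mathbf X_i\,],$$
with $-\mathbf 1$ in column $i$. The *ear* $\mathcal E_i$ of $[\mathbf I_n\ \mathbf N]$ consists of the identity columns indexed by $\mathcal R_i$ and of column $i$ of $\mathbf N$. An *ear form* of a positive basis $\mathbf D$ is a matrix $[\mathbf I_n\ \mathbf N]\equiv\mathbf D$ where $\mathbf N$ is a NEM.

Every such matrix $[\mathbf I_n\ \mathbf N]$ is a PSS [1, Proposition 4.4], and every positive basis has an ear form [1, Theorem 4.1].

### 2.2 Connection with polytopes

Let $\mathbf D\in\mathbb R^{n\times(n+s)}$ be a PSS, and let the columns of $\mathbf K\in\mathbb R^{(n+s)\times s}$ form a basis of $\ker\mathbf D$. This kernel contains a positive vector, so some linear form is positive on all rows of $\mathbf K$. After rescaling the columns of $\mathbf D$, we may assume that the form equals $1$ on every row.

**Definition 2.3 (Diagram [10]).** The list $\mathbf g_1,\dots,\mathbf g_{n+s}$ of the rows of $\mathbf K$ is the *diagram* of $\mathbf D$. Its convex hull, a polytope of dimension $s-1$, is denoted by $P$.

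A point may occur several times in the diagram. We use three elementary facts.

* **(D1)** The vectors $\mathbf y^\top\mathbf D$ are exactly the linear dependencies of the diagram, because the row space of $\mathbf D$ is the orthogonal complement of its kernel.
* **(D2)** Any list of $n+s$ points that spans $\mathbb R^s$ and lies in an affine hyperplane avoiding the origin is the diagram of a PSS of $\mathbb R^n$. It suffices to take a matrix of rank $n$ with the prescribed kernel.
* **(D3)** If $\mathbf D\equiv[\mathbf I_n\ \mathbf X]$, the points attached to the columns of $\mathbf X$ form a basis $\mathbf f_1,\dots,\mathbf f_s$ of $\mathbb R^s$. Numbering the points as the columns of $[\mathbf I_n\ \mathbf X]$, the sign of $\mathbf X_{e,j}$ is opposite to that of the $j$th coordinate of $\mathbf g_e$ in this basis. Every ordered basis taken from the diagram arises in this way.

The last fact holds because the kernel of $[\mathbf I_n\ \mathbf X]$ is spanned by the columns of $\left[\begin{smallmatrix}-\mathbf X\\ \mathbf I_s\end{smallmatrix}\right]$.

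**Proposition 2.1 (Shephard [10]).** *A PSS is a positive basis if and only if every vertex of $P$ occurs at least twice in its diagram.*

**Proof.** By (D1), column $e$ has a certificate exactly when $\mathbf g_e$ is a convex combination of the other members of the list. This always holds if $\mathbf g_e$ is not a vertex. For a vertex, it holds if and only if the vertex is repeated. ∎

**Definition 2.4 (Flag basis).** A *flag* of $P$ is a chain of faces
$$P=F_1\supset F_2\supset\dots\supset F_s\supset F_{s+1}=\emptyset,\qquad \dim F_i=s-i.$$
A *flag basis* is a sequence $(\mathbf f_1,\dots,\mathbf f_s)$ of points of the diagram such that, for some flag, $\mathbf f_i\in F_i\setminus F_{i+1}$ for all $i$.

**Proposition 2.2.** *For a positive basis, the ordered bases that correspond to ear forms through (D3) are exactly the flag bases. The ear $\mathcal E_i$ consists of the columns whose points lie in $F_i\setminus F_{i+1}$.*

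**Proof.** Consider an ear form, and use coordinates in the basis $\mathbf f_1,\dots,\mathbf f_s$. The first $i-1$ coordinates of a point of $\mathcal E_i$ vanish, and its $i$th coordinate is positive. Let $F_i$ be the convex hull of the points of $\mathcal E_i\cup\dots\cup\mathcal E_s$. It has dimension $s-i$. The $i$th coordinate is nonnegative on $F_i$ and vanishes exactly on $F_{i+1}$. Thus the $F_i$ form a flag.

Conversely, take a flag basis. Then $\mathbf f_i,\dots,\mathbf f_s$ is a basis of $\operatorname{span}F_i$. A point of $F_i\setminus F_{i+1}$ lies strictly on the same side of $\operatorname{span}F_{i+1}$ as $\mathbf f_i$, so its first nonzero coordinate is the $i$th and is positive. Moreover, $F_i\setminus F_{i+1}$ contains a vertex, hence at least two members of the list. Sorting and positively rescaling the rows of the matrix $\mathbf X$ from (D3) therefore gives a NEM. These operations preserve structural equivalence. ∎

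**Example 2.1.** The five-dimensional example of [1] is $[\mathbf I_5\ \ {-\mathbf R}]$, where
$$\mathbf R=\begin{bmatrix}1&0&0\\1&1&-1\\1&1&-1\\0&1&0\\0&0&1\end{bmatrix}.$$
Its diagram is a parallelogram with each vertex listed twice.

We will obtain flag bases from the following classical result on pulling triangulations.

**Proposition 2.3 ([11, Lemma 1.1]; see also [3]).** *Let $\prec$ be a total order on the vertices of $P$. Let $\mathcal T_\prec$ be the set of flag bases in which $\mathbf f_i$ is the $\prec$-first vertex of $F_i$ for every $i$. The convex hulls of these bases are the maximal simplices of a triangulation of $P$.*

Distinct members of $\mathcal T_\prec$ give distinct simplices, since $\mathbf f_1\prec\dots\prec\mathbf f_s$.

## 3 Positive entries of ear forms

For a positive basis $\mathbf D$, let $\pi(\mathbf D)$ be the smallest number of positive entries of $\mathbf N$ over all ear forms $[\mathbf I_n\ \mathbf N]$ of $\mathbf D$. By Proposition 2.2, this is the smallest total number of negative coordinates of the diagram in a flag basis.

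### 3.1 An upper bound

Our proof treats the vertices of $P$ and the remaining points by two different symmetries. Averaging over all pulling triangulations makes both symmetries available at once.

**Theorem 3.1.** *Every positive basis $\mathbf D$ of $\mathbb R^n$ of size $n+s$ satisfies*
$$\pi(\mathbf D)\le\frac{(n-s)(s-1)}2 .$$

**Proof.** The case $s=1$ is immediate, so let $s\ge2$. Let $v$ be the number of vertices of $P$. Reserve two copies of each vertex, and call the other $n+s-2v$ members of the diagram *spare*. Draw a pair $(\prec,f)$ uniformly among all pairs with $f\in\mathcal T_\prec$. We bound the expected number of negative coordinates in the basis $f=(\mathbf f_1,\dots,\mathbf f_s)$.

**Spare points.** Fix a point $\mathbf g\in P$ and condition on $\prec$, so that $f$ is uniform in $\mathcal T_\prec$. Call the facets of the maximal simplices *walls*. The $j$th coordinate of $\mathbf g$ is negative exactly when the hyperplane of the wall opposite to $\mathbf f_j$ strictly separates $\mathbf g$ from $\mathbf f_j$.

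Such a wall is not in the boundary of $P$. It therefore belongs to two simplices lying on opposite sides of it, and it gives a negative coordinate in only one of them. In each simplex, the wall opposite to $\mathbf f_1$ lies in $F_2$, so there are at most $(s-1)|\mathcal T_\prec|/2$ interior walls. Hence $\mathbf g$ has at most $(s-1)/2$ negative coordinates on average.

**Reserved points.** Now condition instead on the flag of $f$. Let $\mathcal V_i$ be the set of vertices in $F_i\setminus F_{i+1}$. Any two choices of $f\in\mathcal V_1\times\dots\times\mathcal V_s$ are exchanged by a permutation of the vertices that preserves every $\mathcal V_i$. They thus belong to $\mathcal T_\prec$ for equally many orders. Consequently, the $\mathbf f_i$ are independent and uniform in the sets $\mathcal V_i$.

The first $i$ coordinates of a vertex $\mathbf w\in\mathcal V_i$ are nonnegative. Fix $j>i$, and condition further on all $\mathbf f_k$ with $k\ne i$. Choose linear forms $\alpha$ and $\beta$ on $\operatorname{span}F_i$ such that

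- $\alpha$ vanishes on $F_{i+1}$ and is positive on $\mathcal V_i$;
- $\beta(\mathbf f_j)=1$, and $\beta(\mathbf f_k)=0$ for all $k>i$ other than $j$.

The vector $\mathbf w-\frac{\alpha(\mathbf w)}{\alpha(\mathbf f_i)}\mathbf f_i$ lies in $\operatorname{span}F_{i+1}$. The $j$th coordinate of $\mathbf w$ is therefore
$$\alpha(\mathbf w)\left(\frac{\beta(\mathbf w)}{\alpha(\mathbf w)}-\frac{\beta(\mathbf f_i)}{\alpha(\mathbf f_i)}\right).$$
Exchanging $\mathbf w$ and $\mathbf f_i$ reverses its sign. On average, it is thus negative for at most $(|\mathcal V_i|-1)/2$ vertices $\mathbf w\in\mathcal V_i$. Counting each vertex twice, the reserved points contribute at most
$$\sum_{i=1}^s(s-i)(|\mathcal V_i|-1)\le(s-1)(v-s).$$

The expected total is at most
$$(n+s-2v)\,\frac{s-1}2+(s-1)(v-s)=\frac{(n-s)(s-1)}2,$$
and some flag basis does no worse than the average. ∎

### 3.2 Extremal positive bases

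The lower bound comes from the alternating dependencies of the moment curve, which underlie the neighborliness of cyclic polytopes [4]. It does not use the echelon structure.

**Theorem 3.2.** *For all $1\le s\le n$, there is a positive basis $\mathbf D$ of $\mathbb R^n$ of size $n+s$ such that, whenever $\mathbf D\equiv[\mathbf I_n\ \mathbf X]$, the number of positive entries of $\mathbf X$ is at least*
$$2\left\lfloor\frac{n-s}2\right\rfloor\left\lfloor\frac{s-1}2\right\rfloor .$$
*In particular, Theorem 3.1 is optimal when $n$ and $s$ are odd.*

**Proof.** The case $s=1$ is again immediate. For $s\ge2$, put $b=\lfloor(n-s)/2\rfloor$ and $\gamma(t)=(1,t,\dots,t^{s-1})$. List each of $\gamma(1),\dots,\gamma(s+b)$ twice, and list $\gamma(1)$ a third time if $n-s$ is odd. By (D2) and Proposition 2.1, these $n+s$ points form the diagram of a positive basis of $\mathbb R^n$.

Any $s$ distinct points of the curve are linearly independent. For $t_0<\dots<t_s$, the divided difference identity gives
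$$\sum_{k=0}^s c_k\,\gamma(t_k)=\mathbf 0,\qquad c_k=\prod_{l\ne k}(t_k-t_l)^{-1}.$$
The $c_k$ alternate in sign, so each sign occurs at least $\lfloor(s+1)/2\rfloor$ times. The coordinates of $\gamma(t_k)$ in the basis formed by the other $s$ points are the numbers $-c_l/c_k$. At least $\lfloor(s-1)/2\rfloor$ of them are negative.

A basis taken from the diagram uses $s$ distinct points. Each of the other $b$ distinct points is listed at least twice, and (D3) yields the bound. ∎

**Corollary 3.1.** *Let $p(n)$ be the maximum of $\pi$ over all positive bases of $\mathbb R^n$. Then*
$$\left\lfloor\frac{(n-2)^2}8\right\rfloor\le p(n)\le\left\lfloor\frac{(n-1)^2}8\right\rfloor,$$
*and the upper bound is attained for every odd $n$.*

**Proof.** The upper bound follows from $(n-s)(s-1)\le(n-1)^2/4$. For the lower bound, let $k=\lfloor(n-1)/2\rfloor$ and take $s=2\lfloor k/2\rfloor+1$ in Theorem 3.2. This gives $2\lceil k/2\rceil\lfloor k/2\rfloor=\lfloor k^2/2\rfloor$ positive entries. ∎

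We also find that the sizes for which [1] obtains non-positive blocks are the only possible ones.

**Corollary 3.2.** *Let $1\le s\le n$. All positive bases of $\mathbb R^n$ of size $n+s$ satisfy $\pi(\mathbf D)=0$ if and only if $s\le2$ or $s\ge n-1$.*

**Proof.** For $3\le s\le n-2$, the bound of Theorem 3.2 is positive. Otherwise $P$ is a simplex, either because $\dim P\le1$ or because $2v\le n+s\le2s+1$. Its vertices then form a flag basis in which no coordinate is negative. ∎

## 4 Critical ear forms

We now turn to the second description of the blocks. We first express it through certificates, then determine when it can be achieved.

### 4.1 Critical blocks and certificates

The first two notions below restate [1, Definition 5.2].

**Definition 4.1 (Critical ear form).** A vector $\mathbf u\in\mathbb R^k$ is *critical* if the maximum of $0,u_1,\dots,u_k$ is attained at least twice. A matrix $\mathbf X$ is *critical* if every vector of $\operatorname{pspan}(\mathbf X)$ is critical. An ear form is *critical* if all its blocks $\mathbf X_i$ are critical. The empty block $\mathbf X_s$ counts as critical.

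**Lemma 4.1.** *Let $\mathbf M=[\mathbf I_n\ \mathbf N]$ with $\mathbf N$ a NEM, and let $\mathbf f_1,\dots,\mathbf f_s$ be the points attached to the columns of $\mathbf N$. For each $i$, the following statements are equivalent.*

1. *The block $\mathbf X_i$ is critical.*
2. *Every column in $\mathcal E_i$ has a certificate supported on $\mathcal R_i$.*
3. *For every $e\in\mathcal E_i$,*
$$\mathbf g_e\in\operatorname{conv}\big(\{\mathbf g_k:k\in\mathcal E_i,\ k\neq e\}\cup\{\mathbf f_{i+1},\dots,\mathbf f_s\}\big).$$

**Proof.** Let $r=|\mathcal R_i|$, and let $\mathbf M_i$ be formed by the rows $\mathcal R_i$ of $\mathbf M$. Apart from zero columns, $\mathbf M_i$ consists of $\mathbf X_i$, the vector $\mathbf c_0=-\mathbf 1$ and the coordinate vectors $\mathbf c_1,\dots,\mathbf c_r$. Statement 2 says that $\mathbf M_i$ ceases to be a PSS of $\mathbb R^r$ when any one $\mathbf c_l$ is deleted.

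The vectors $\mathbf c_k$ with $k\ne l$ form a linear basis. Hence deleting $\mathbf c_l$ leaves a PSS exactly when some $\mathbf u\in\operatorname{pspan}(\mathbf X_i)$ has only negative coordinates in that basis. With $u_0=0$, we have
$$\mathbf u=\sum_{k\ne l}(u_k-u_l)\,\mathbf c_k .$$
These coordinates are all negative exactly when $u_l$ is the unique maximum of $u_0,\dots,u_r$. Thus statements 1 and 2 are equivalent.

A vector $\mathbf y$ is supported on $\mathcal R_i$ exactly when $\mathbf y^\top\mathbf M$ is supported on $\mathcal E_i$ and the last $s-i$ columns of $\mathbf N$. By (D1), statements 2 and 3 are equivalent. ∎

In particular, if all blocks are critical then $\mathbf M$ is a positive basis, as stated in [1, Theorem 5.2]. The converse stated there does not hold.

**Example 4.1 (A non-critical ear form).** Consider the NEM
$$\mathbf N=\begin{bmatrix}-1&0&0\\-1&-1&1\\0&-1&1\\0&-1&1\\0&0&-1\end{bmatrix}.$$
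With $\mathbf a=(1,0,0)$, $\mathbf b=(0,1,-1)$ and $\mathbf c=(0,0,1)$, the diagram of $[\mathbf I_5\ \mathbf N]$ is, up to rescaling,
$$\mathbf a,\quad \mathbf a+\mathbf b,\quad \mathbf b,\quad \mathbf b,\quad \mathbf c,\quad \mathbf a,\quad \mathbf b+\mathbf c,\quad \mathbf c .$$
Its convex hull is a triangle with repeated vertices, so $[\mathbf I_5\ \mathbf N]$ is a positive basis. However, the column $(0,1)^\top$ of $\mathbf X_1$ is not critical.

The argument in [1] assumes that the lower rows of a combination of columns can be cancelled without affecting the rows $\mathcal R_i$. Here, cancelling rows 3 and 4 of the last column requires the second column of $\mathbf N$, which cancels row 2 as well. The theorem of Romanowicz [9] is not contradicted, since it measures criticality against all the preceding ears together.

### 4.2 Positive bases with a critical ear form

The positive basis of Example 4.1 has another ear form that is critical. This is an instance of the following result.

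**Proposition 4.1.** *A positive basis has a critical ear form if $P$ has a facet that is a simplex, or if its diagram has at most one unrepeated point.*

**Proof.** Suppose that a facet $F_2$ is a simplex. Extend it to a flag and choose a flag basis made of vertices. Then $F_{i+1}=\operatorname{conv}(\mathbf f_{i+1},\dots,\mathbf f_s)$ for all $i\ge1$. Each point of $\mathcal E_i$ is a convex combination of other members of the diagram, and those with positive weight lie in the face $F_i$. Each of them belongs to $\mathcal E_i$ or lies in $F_{i+1}$, so statement 3 of Lemma 4.1 holds.

For the second case, note that a repeated point always satisfies statement 3, because its copies lie in the same ear. If there is an unrepeated point $\mathbf g$, use Proposition 2.3 to choose a flag basis of vertices whose convex hull contains $\mathbf g$. If $\mathbf g\in F_i\setminus F_{i+1}$, then $\mathbf g\in\operatorname{conv}(\mathbf f_i,\dots,\mathbf f_s)$. Since $\mathbf g$ is not a vertex, $\mathbf f_i$ is another point of $\mathcal E_i$, and statement 3 holds again. ∎

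**Remark 4.1.** Weakening the definition of a critical matrix cannot help. Suppose that a class of matrices contains the zero matrices, and that $[\mathbf I_n\ \mathbf N]$ is a positive basis whenever all its blocks belong to the class. Take any member as $\mathbf X_1$, and let all other blocks be zero. Then $F_2$ is the simplex with vertices $\mathbf f_2,\dots,\mathbf f_s$, and the proof above shows that $\mathbf X_1$ is critical.

To apply Proposition 4.1, we need a standard consequence of Gale duality.

**Lemma 4.2.** *Let $P$ be a polytope of dimension $s-1\ge1$ with $v$ vertices and no simplex facet. Then $s\ge4$ and $v\ge s+2$. If $v=s+2$, then $s\ge6$.*

**Proof.** Segments, polygons and simplices have simplex facets, so $s\ge4$ and $r=v-s\ge1$. By (D2), the vertices of $P$, each listed once, form the diagram of a PSS $\mathbf A$ of $\mathbb R^r$. By (D1), no column of $\mathbf A$ has a certificate.

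Suppose that $r+1$ columns of $\mathbf A$ form a PSS. Their positive dependency gives a linear form that is nonnegative on $P$ and vanishes at exactly the other $s-1$ vertices. Those vertices are linearly independent by (D1), so they form a simplex facet. Hence no such $r+1$ columns exist, which rules out $r=1$.

If $r=2$, it follows that $\mathbf A$ contains a positive basis of size $4$. We may take it to be $[\mathbf I_2\ {-\mathbf I_2}]$ [1, Theorem 5.1]. A column outside the coordinate axes would form a PSS with two of these four, so all columns lie on the axes. Since no column has a certificate, each of the four open half-axes contains at least two columns. Thus $v\ge8$ and $s\ge6$. ∎

### 4.3 Positive bases without a critical ear form

Our obstruction uses interior points that, between them, need every vertex of $P$.

**Lemma 4.3.** *Let $\mathbf D$ be a positive basis with $s\ge2$ whose polytope $P$ has no simplex facet. Suppose that for every vertex $\mathbf w$, some $\mathbf g_e$ in the relative interior of $P$ satisfies*
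$$\mathbf g_e\notin\operatorname{conv}\{\mathbf g_k:k\ne e,\ \mathbf g_k\ne\mathbf w\}.\tag{1}$$
*Then $\mathbf X_1$ is non-critical in every ear form of $\mathbf D$.*

**Proof.** Consider any flag basis. The facet $F_2$ has at least $s$ vertices, so one of them, say $\mathbf w$, is not among $\mathbf f_2,\dots,\mathbf f_s$. The ear $\mathcal E_1$ contains every interior point and no copy of $\mathbf w$. The point $\mathbf g_e$ given by (1) therefore violates statement 3 of Lemma 4.1. ∎

**Example 4.2 (Dimension 12).** With $\mathbf R$ as in Example 2.1, let $\mathbf D=[\mathbf I_{12}\ \ {-\mathbf Q}]$, where
$$\mathbf Q=\begin{bmatrix}\mathbf R&\mathbf 0\\ \mathbf 0&\mathbf R\\ \mathbf x&\mathbf x\\ \mathbf x'&\mathbf x'\end{bmatrix},\qquad \mathbf x=(2,1,1),\quad \mathbf x'=(2,3,-1).$$
The polytope $P$ is the join of two parallelograms, and each of its vertices occurs twice. Thus $\mathbf D$ is a positive basis. Every facet contains one of the parallelograms, so none is a simplex. The last two rows of $\mathbf Q$ give two interior points.

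Consider the eight linear forms $\pm(\xi_1-\xi_2)$, $\pm\xi_3$, $\pm(\xi_4-\xi_5)$ and $\pm\xi_6$ on $\mathbb R^6$. Each is positive at exactly one vertex and at exactly one of the two interior points, and every vertex is obtained in this way. Hence (1) holds, and $\mathbf D$ has no critical ear form.

We can now state the main result of this section. It shows in particular that the dimension of Example 4.2 is the smallest possible.

**Theorem 4.1.** *Let $1\le s\le n$.*

1. *If $n\le11$, or $s\le3$, or $s\ge n-5$, then every positive basis of $\mathbb R^n$ of size $n+s$ has a critical ear form.*
2. *If $6\le s\le n-6$, or if $s\in\{4,5\}$ and $n\ge16$, then some positive basis of $\mathbb R^n$ of size $n+s$ has no critical ear form.*

**Proof.** Suppose that $\mathbf D$ has no critical ear form, so that $s\ge2$. By Proposition 4.1, $P$ has no simplex facet and the diagram has at least two unrepeated points. Therefore $n+s\ge2v+2$. By Lemma 4.2, there are two cases.

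- If $v=s+2$, then $s\ge6$ and $n\ge s+6\ge12$.
- If $v\ge s+3$, then $s\ge4$ and $n\ge s+8\ge12$.

This proves the first statement.

For the second, let $P$ be a polytope of dimension $s-1$ with $v$ vertices and no simplex facet. Suppose that its vertex set is partitioned into the vertex sets of simplex faces $S_1,\dots,S_q$. We construct an example for every $n\ge2v+q-s$.

Let $\mathbf b_j$ be the barycenter of $S_j$, and let $\mathbf w$ be a vertex of $S_j$. The convex hull of the vertices of $P$ other than $\mathbf w$ contains every $\mathbf b_l$ with $l\ne j$, but not $\mathbf b_j$. Hence some affine function is positive at $\mathbf b_j$ and negative at these vertices and at the other barycenters. Move each $\mathbf b_j$ into the relative interior of $P$, so slightly that these finitely many strict inequalities persist.

List each moved point once and each vertex at least twice, for a total of $n+s$ points. This is the diagram of a positive basis, and Lemma 4.3 applies to it. It remains to use the following polytopes.

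| $P$ | $s$ | $v$ | Faces $S_j$ | $2v+q-s$ |
|---|---|---|---|---|
| Three-dimensional cube | $4$ | $8$ | four parallel edges | $16$ |
| Product of two triangles | $5$ | $9$ | three parallel triangles | $16$ |
| Join of two squares and $s-6$ points | $s\ge6$ | $s+2$ | two simplices | $s+6$ |

In the last row, $S_1$ is the join of one edge of each square and the $s-6$ points, while $S_2$ is the join of the two opposite edges. In all three cases every facet contains a quadrilateral face, so no facet is a simplex. ∎

## 5 Applications to digraphs

Since ear forms originate in digraph theory, one might expect critical ear forms to exist for network matrices. We show that they need not, and that their existence is hard to decide.

### 5.1 Certificates in digraphs

Let $G$ be a minimally strongly connected digraph on $n+1$ vertices. Its network matrices are positive bases of $\mathbb R^n$ [1, Corollary 5.1]. They are all structurally equivalent to the incidence matrix of $G$ with one row deleted, so we may speak of the ear forms of $G$.

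In an ear form, the identity columns correspond to a spanning tree $T$. A certificate for an arc corresponds to a *potential* on the vertices that increases along this arc and along no other. The nonzero entries of the certificate correspond to the arcs of $T$ along which the potential changes.

An ear decomposition of $G$, with one *marked* arc in each ear, gives an ear form with the same ears, in which $T$ consists of the unmarked arcs. Indeed, the incidence vectors of an ear sum to a combination of earlier unmarked arcs. For arbitrary ear forms, we only need the following property.

**Lemma 5.1.** *Each ear of an ear form of $G$ is contained in a circuit of $G$.*

**Proof.** By [1, Proposition 4.4], applied to the rows $\mathcal R_1\cup\dots\cup\mathcal R_i$, the columns of $\mathcal E_1\cup\dots\cup\mathcal E_i$ have a positive dependency. This gives a circulation, so these arcs form a union of circuits. The rows $\mathcal R_i$ show that any dependency among these columns is constant on $\mathcal E_i$. Hence any of these circuits that meets $\mathcal E_i$ contains it. ∎

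We now describe our digraphs. A *link* $x\Rightarrow y$ is a directed path of length two whose middle vertex has no other incident arc.

**Definition 5.1 (The digraph $G(H)$).** Let $H$ be a nonempty simple graph with no vertex of degree one. The digraph $G(H)$ contains the vertices of $H$ and a vertex $z$. It also contains *ports* $p_1,p_2,q_1,q_2$, and two ports $h^-,h^+$ for each non-isolated vertex $h$ of $H$. These are joined by

- the *short arcs* $z\to p_i$, $\ q_i\to z$, $\ h^-\to h$ and $h\to h^+$;
- the links $p_i\Rightarrow h$ and $h\Rightarrow q_i$, for $i=1,2$ and every vertex $h$ of $H$;
- the links $h^+\Rightarrow k^-$ and $k^+\Rightarrow h^-$, for every edge $hk$ of $H$.

This digraph is strongly connected. It is minimally so, because each arc is the only entering arc or the only leaving arc of a port or of a middle vertex. Each port is incident with exactly one short arc. Given an ear form, we call a link *full* if both of its arcs belong to $T$.

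**Lemma 5.2.** *Consider an ear form of $G(H)$ and a port $x$ incident with $r$ full links. The support of any certificate for the short arc at $x$ meets at least $r$ of the groups $\mathcal R_i$.*

**Proof.** Delete $x$ and the middle vertices of its links. The remaining digraph is strongly connected. Indeed, $z$ and the vertices of $H$ still reach one another through the surviving ports $p_i$ and $q_i$. Moreover, every surviving port $h^\pm$ keeps at least one link, because $H$ has no vertex of degree one.

The potential of the certificate does not increase along any arc of this digraph, so it is constant there. It takes a different value at $x$. It therefore changes along some arc of each link at $x$, and for a full link this arc belongs to $T$.

The links at $x$ either all enter $x$ or all leave $x$, so no circuit meets two of them. By Lemma 5.1, the $r$ tree arcs just found lie in distinct ears. ∎

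A path of $T$ between two vertices that are not middle vertices uses only short arcs and full links. This gives the following observation.

* **(C)** After contracting the short arcs, the full links form a connected graph on $z$ and the vertices of $H$.

### 5.2 Non-locality and hardness

In a critical ear form, every column has a certificate confined to one group of rows. In general, a linear number of groups can be necessary.

**Theorem 5.1.** *Let $n=5t+4$ with $t\ge1$. There is a minimally strongly connected digraph on $n+1$ vertices with the following property. In each of its ear forms, there is a column all of whose certificates meet at least $(n-4)/20$ of the groups $\mathcal R_i$.*

**Proof.** Let $H$ consist of $t$ isolated vertices. Then $G(H)$ has $5t+5$ vertices and only four ports. By (C), there are at least $t$ full links. Some port is incident with at least $t/4$ of them, and Lemma 5.2 applies. ∎

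Whether a rational matrix is a positive basis can be tested in polynomial time by linear programming. The existence of a critical ear form is a different matter.

**Theorem 5.2.** *Deciding whether a rational positive basis has a critical ear form is NP-complete, even for network matrices of minimally strongly connected digraphs.*

**Proof.** The problem is in NP: one guesses the ordered basis in (D3), checks that it gives an ear form, and tests statement 2 of Lemma 4.1 by linear programming.

For hardness, we use the Hamiltonian path problem in cubic graphs, which is NP-complete [5, problem GT39]. Given a cubic graph $H_0$, let $H$ consist of three disjoint copies of $H_0$. We show that $G(H)$ has a critical ear form if and only if $H_0$ has a Hamiltonian path.

**Suppose first that $G(H)$ has a critical ear form.** By Lemmas 4.1 and 5.2, each port is incident with at most one full link. In the connected graph of (C), the vertex $z$ thus has degree at most four. Deleting $z$ leaves at most four components, each of maximum degree at most two. Hence the vertices of $H$ are covered by at most four disjoint paths. One of the three copies is covered by a single path.

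**Conversely, let $h_1,\dots,h_k$ be a Hamiltonian path of $H_0$.** Note that $k\ge4$. In copy $j$, consider the directed path
$$W_j:\quad h_1\to h_1^+\Rightarrow h_2^-\to h_2\to h_2^+\Rightarrow\cdots\Rightarrow h_k^-\to h_k .$$
We build an ear decomposition of $G(H)$ in the following order.

1. Take $z\to p_1\Rightarrow W_1\Rightarrow q_1\to z$, and mark an arc of its first link.
2. Take $z\to p_2\Rightarrow W_2\Rightarrow q_1$, and mark an arc of its last link.
3. Take $p_1\Rightarrow W_3\Rightarrow q_2\to z$, and mark an arc of its first link.
4. In each copy, take the ears $h_2^+\Rightarrow h_1^-\to h_1$ and $h_k\to h_k^+\Rightarrow h_{k-1}^-$, and mark an arc of the link in each.
5. Take every remaining link as an ear, and mark one of its arcs.

The full links are those inside the paths $W_j$, the last link of the first ear, the first link of the second ear and the last link of the third ear. Each of them lies in the same ear as the short arc at each of its ports.

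We check statement 2 of Lemma 4.1. For an arc of a link, the indicator function of the middle vertex is a certificate, up to sign. It changes only along the two arcs of that link, which lie in the same ear.

Now consider the short arc at a port $x$. Let $S$ consist of $x$ and the middle vertices of those links at $x$ that have a marked arc not incident with $x$. Up to sign, the indicator function of $S$ is a certificate for the short arc. Besides this arc, it changes along exactly one arc of each link at $x$. That arc is marked unless the link is full, in which case it lies in the same ear as the short arc.

Every arc thus has a certificate supported on the rows of its own ear, and the ear form is critical. ∎

## 6 Conclusion

We have determined how far two descriptions of the ear forms of a positive basis can be taken. Non-positive blocks can be guaranteed only for the four sizes treated in [1], and the worst case requires $n^2/8-O(n)$ positive entries. Critical blocks can be guaranteed for all sizes only up to dimension $11$, and they can fail to exist even for digraphs.

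Some cases remain open. Corollary 3.1 leaves a gap of order $n$ in even dimension, and Theorem 4.1 does not cover $s\in\{4,5\}$ with $12\le n\le15$. We also do not know whether network matrices can require a quadratic number of positive entries in every ear form.
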